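# How Far Apart Are Two Queues from a Vertex-Series-Parallel Partial Order?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Jiang, Nicholls and Lee, a hierarchy on $n$ actors is a random vertex-series-parallel partial order (VSP) whose decomposition tree has series nodes with probability $q$. A noise-free queue is a uniform linear extension. We ask how much two queues from the same hierarchy disagree. On average a fraction $1-q$ of all pairs are incomparable, yet the queues disagree on only about $n^{2-q/2}$ pairs. We give exact exponents and limit laws for the Kendall, footrule and Spearman distances, and show that the first two are asymptotically equal. The displacement of a single actor follows a different power law, with a phase transition at $q=1/2$. Two queues determine $q$ in the limit, but exponentially many are needed to see a positive fraction of pairs in both orders.

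## 1 Introduction

The first summary computed from a pair of rank lists is usually a rank correlation. To understand a Bayesian model for lists, we should know what it predicts for this summary.

Jiang et al. (2023) model lists as uniform linear extensions (LEs) of an unknown VSP, possibly observed with noise. Under their prior, two given actors are incomparable with probability $1-q$ for every $n$. One might therefore expect two noise-free lists to disagree on a positive fraction of pairs. We show that their rank correlation tends to one, and we find the rate.

The closest earlier work concerns the hierarchy itself. The same random tree generates samples from the Brownian separable permuton (Bassino et al., 2018), and the depth of the VSP is the length of a longest increasing subsequence. Its exponent was bounded by Borga et al. (2024) and determined by Adhikari et al. (2025). For another random class, interval orders, McDiarmid et al. (2018) and Nicolay (2026) study the number of LEs. For general partial orders, Aires and Kahn (2025) give inequalities relating the variance of an element's position to other parameters. We know of no earlier exponent or limit law for distances between LEs of a random VSP.

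Our moment method follows the scheme of Fill and Kapur (2004) for unweighted additive functionals of Catalan trees. Our exponent equation is a Malthusian equation of the kind used for fragmentations by Bertoin and Gnedin (2004).

**Contributions.** Theorem 1 (Sec. 2) gives the exponent and limit law of every $\ell^s$ distance between two lists, $1\le s<\infty$. Theorem 2 shows that the Kendall and footrule distances are asymptotically equal. The inequalities of Diaconis and Graham (1977) fix their ratio only within a factor of two.

Theorem 3 (Sec. 3) gives the phase transition for one actor, including the critical case. Sec. 4 draws consequences for inference.

### 1.1 Background

A VSP $v$ on $[n]$ is encoded by a binary decomposition tree (BDT) $t$. Its leaves are the actors and its internal nodes have type $S$ or $P$. Two actors are incomparable if their most recent common ancestor has type $P$. Otherwise the actor in its left subtree comes first.

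Under the prior of Jiang et al. (2023), $t$ is a uniform plane binary tree with uniformly labelled leaves. Each internal node independently has type $S$ with probability $q$. The root splits the actors into groups of sizes $k$ and $l=n-k$ with probability
$$p_{n,k}=\frac{\mathcal C_{k-1}\mathcal C_{l-1}}{\mathcal C_{n-1}}=\frac1{4\sqrt\pi}\Big(\frac n{kl}\Big)^{3/2}\Big(1+O\Big(\frac1{\min(k,l)}\Big)\Big),\tag{1}$$
where $\mathcal C_m$ is the $m$th Catalan number. Given the split, the two subtrees are independent draws from the prior.

We fix $q\in(0,1)$ and write $x_k=(k+1)/(n+1)$. Positive constants $c,C$ may change from line to line but never depend on $n$.

A uniform LE is built from the leaves up, by concatenating the two lists at each $S$-node and shuffling them uniformly at each $P$-node. Let $f(i)$ be the position of actor $i$ and $X_i=f(i)/(n+1)$ its *scaled position*. Let $\bar X_i$ and $\sigma_i$ be the mean and standard deviation of $X_i$ given $t$.

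Write $|u|$ for the number of actors below node $u$. The *weight* $w_u$ is the product of $(|u''|+1)/(|u'|+1)$ over edges $u'\to u''$ on the path from the root to $u$ for which $u'$ has type $S$. If actor $i$ is below $u$, then
$$\frac{|u|+1}{n+1}\le w_u\le\frac{|u|+1}{2}\,w_i.\tag{2}$$
The quantity $(n+1)w_i$ is the "window" of $i$ in the terminology of Aires and Kahn (2025).

**Lemma 1.** *Let $u$ be a $P$-node whose children have sizes $k,l$. Let $i$ be an actor in the child of size $k$, with scaled position $X$ in that child's list. Let $\xi_{u,i}$ be the change in its scaled position at $u$, and put $d_{u,i}=\frac1{k+1}-\frac1{|u|+1}$. Given the children's lists,*
$$E\xi_{u,i}=0,\qquad Ee^{\lambda\xi_{u,i}}\le e^{\lambda^2d_{u,i}/8},\qquad \operatorname{Var}\xi_{u,i}=\tfrac{k+1}{k+2}X(1-X)\,d_{u,i}.$$
*Also $\sum_{i\text{ below }u}\sqrt{d_{u,i}}\le2\sqrt{\min(k,l)}$. Summing over the $P$-ancestors of $i$,*
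$$X_i-\bar X_i=\sum_u w_u\xi_{u,i}.\tag{3}$$

**Proof (Lemma 1).** Realise the shuffle by inserting $l$ blanks, one at a time, into uniform gaps. When the list has length $m$, an insertion increases the position of $i$ by one with probability equal to its current scaled position $Y$. The scaled position is therefore a martingale. This increment has range $1/(m+2)$ and conditional variance $Y(1-Y)/(m+2)^2$.

Hoeffding's lemma gives the exponential bound. The variance is $X(1-X)\{1-\prod_{m=k}^{|u|-1}(1-(m+2)^{-2})\}$, which telescopes. Next, $k\sqrt{d_{u,i}}\le\sqrt{kl/|u|}\le\sqrt{\min(k,l)}$, and likewise for the other child. Finally, an $S$-node acts on scaled positions by an affine map whose slope is the factor in the definition of the weights. This gives (3). ∎

**Lemma 2.** *For all $m$ and all $z>0$,*
$$\Pr(f(i)=m\mid t)\le\frac{C}{(n+1)\sigma_i},\qquad \Pr\Big(|X_i-\bar X_i|>z\big(\sigma_i+\tfrac1{n+1}\big)\,\Big|\,t\Big)\le Ce^{-cz}.$$

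**Proof (Lemma 2).** In any finite partial order, the position of an element in a uniform LE has a log-concave law (Stanley, 1981). A log-concave law on the integers with variance $V$ has largest atom $O(V^{-1/2})$ (Bobkov et al., 2022). Its two tail functions are also log-concave. By Chebyshev's inequality they fall from $3/4$ to $1/4$ within $O(\sqrt V+1)$ places of the mean, so they decay geometrically on that scale. ∎

## 2 Distance Between Two Queues

Draw $v$ from the prior, and then two independent uniform LEs with positions $f,f'$. Put $\Delta_i=f(i)-f'(i)$.

**Definition 1 (Distances).** Let $F_s=\sum_i|\Delta_i|^s$, so that $F_1$ is the footrule and $F_2$ is Spearman's distance. The Kendall distance $K$ is the number of pairs that the two lists order differently.

Let $\nu(dx)=(4\sqrt\pi)^{-1}\{x(1-x)\}^{-3/2}dx$ on $(0,1)$, and let $h_a(x)=1-x^a-(1-x)^a$. For $a,b>1/2$ define
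$$\psi(a)=\int h_a\,d\nu=\frac{(a-1)\Gamma(a-\frac12)}{\Gamma(a)},\qquad \beta(a,b)=\int x^a(1-x)^b\,d\nu=\frac{B(a-\frac12,b-\frac12)}{4\sqrt\pi}.$$
To evaluate $\psi$, replace $h_a$ by $2(x-x^a)$ using symmetry and integrate by parts. Put
$$\Lambda(a,s)=q\,\psi(a+s)+(1-q)\,\psi(a).$$
The function $\psi$ is strictly increasing, with $\psi(\frac12+)=-\infty$ and $\psi(1)=0$. Hence there is a unique $\gamma=\gamma(s)\in(\frac12,1)$ with $\Lambda(\gamma,s)=0$.

**Theorem 1.** *For each $s\ge1$ there is a constant $\kappa_s=\kappa_s(q)>0$ such that*
$$F_s/n^{s+\gamma(s)}\longrightarrow\kappa_sZ_s$$
*in distribution and with all moments. The variable $Z_s$ is almost surely positive and is not constant. Its law is determined by its moments, given by $\mu_1=1$ and, for $r\ge2$,*
$$\Lambda(r\gamma,rs)\,\mu_r=\sum_{j=1}^{r-1}\binom rj\Big[q\,\beta\big(j(\gamma+s),(r-j)(\gamma+s)\big)+(1-q)\,\beta\big(j\gamma,(r-j)\gamma\big)\Big]\mu_j\mu_{r-j}.\tag{4}$$
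*Moreover $F_s/E[F_s\mid v]\to1$ in probability.*

The last statement says that all the randomness in the limit comes from the hierarchy.

**Proof (Theorem 1).** The proof is in Appendix A. Proposition 4 solves the recursion for the mean, and Proposition 5 gives the higher moments. By Proposition 6 these results apply to both $F_s$ and $E[F_s\mid v]$, with the same positive constant. Proposition 7 gives the properties of $Z_s$. Finally,
$$E(F_s-E[F_s\mid v])^2=EF_s^2-E\big(E[F_s\mid v]^2\big)=o(n^{2s+2\gamma}),$$
which gives the last statement because $Z_s>0$. ∎

**Corollary 1.** *We have*
$$\gamma(1)=1-\frac q2,\qquad\gamma(2)=\frac{1-q+\sqrt{1-q+q^2}}2,\qquad EZ_1^2=\frac{2(8-3q)\,\Gamma(\frac{3-q}2)^2}{\sqrt\pi\,(8-5q)\,\Gamma(\frac32-q)}.$$

**Proof (Corollary 1).** Use $\psi(a+1)/\psi(a)=(a-\frac12)/(a-1)$. The equation for $\gamma$ becomes $q(\gamma-\frac12)+(1-q)(\gamma-1)=0$ when $s=1$, and $\gamma^2-(1-q)\gamma-q/4=0$ when $s=2$. The last formula is (4) with $r=2$. ∎

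Diaconis and Graham (1977) show that $K\le F_1\le2K$ for any two permutations. For independent uniform permutations, $F_1/K\to4/3$. Our lists attain the lower bound asymptotically, however small $q$ is.

**Theorem 2.** *$K/F_1\to1$ in probability, and $K/n^{2-q/2}\to\kappa_1Z_1$ in distribution and with all moments.*

**Proof (Theorem 2).** In Appendix B, Proposition 8 bounds $F_1-K$ by twice the number of "interlacing" pairs. Propositions 9 and 10 show that this number has mean $o(n^{2-q/2})$. Now apply Theorem 1. The moments converge because $K\le F_1$. ∎

Thus Kendall's correlation falls short of one by a quantity of order $n^{-q/2}$. Spearman's falls short by order $n^{\gamma(2)-1}$.

## 3 Displacement of a Single Actor

The mean displacement $E|\Delta_1|$ has order $n^{1-q/2}$. A typical actor moves much less.

**Theorem 3.** *As $n\to\infty$, the following hold, with limits in distribution.*

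1. *If $q<1/2$, then*
$$\frac{\log(1+|\Delta_1|)-(1-q)\log n}{\sqrt{\log n}}\longrightarrow\mathcal N\big(0,\;4q(1-q)\log2\big).$$
2. *If $q=1/2$, then*
$$\frac{\log(1+|\Delta_1|)-\frac12\log n}{\sqrt{\log n}}\longrightarrow\big|\mathcal N(0,\log2)\big|.$$
3. *If $q>1/2$, then $|\Delta_1|/\sqrt n$ is bounded away from $0$ and $\infty$ in probability.*

**Proof (Theorem 3).** Proposition 12 in Appendix C.1 expresses the displacement through the maximum of a walk along the path from the root to actor 1. The walk has drift $\frac12-q$ per unit of log-size. Appendix C.2 treats the three signs of the drift. ∎

Since $\max(1-q,\frac12)<1-q/2$, a vanishing fraction of the actors carries almost all of the footrule.

## 4 Consequences for Inference

Marginally, one list is a uniform permutation for every $q$, so it carries no information about $q$. Two lists are enough.

**Corollary 2.** *Let $\hat q=4-2\log(1+K)/\log n$. Then $(\hat q-q)\log n\to-2\log(\kappa_1Z_1)$ in distribution. For any fixed prior on $q\in(0,1)$ and any $\epsilon>0$, the posterior probability of $\{|q-\hat q|>\epsilon\}$ given the two lists tends to zero in prior-predictive mean.*

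**Proof (Corollary 2).** The first claim follows from Theorem 2. The mean in the second claim equals $\Pr(|q-\hat q|>\epsilon)$ under the joint law, which tends to zero by dominated convergence. ∎

By contrast, most incomparable pairs look ordered even in very large samples.

**Proposition 1 (Many Queues).** *Draw $N$ independent lists from $v$. If $\log N=o(n)$, the expected number of pairs seen in both orders is $o(n^2)$. If $N\ge n2^n$, then with probability tending to one every incomparable pair is seen in both orders (see Appendix C.3 for proof).*

## 5 Discussion and Conclusion

The VSP prior produces hierarchies with many incomparable pairs and queues that nearly agree. The parameter $q$ was introduced to control depth. We have shown that it also sets the exponent of the disagreement between queues.

This gives a prior-predictive check. For fixed $q$, the noise-free model cannot keep the rank correlation bounded away from one as $n$ grows. The estimator $\hat q$ converges only logarithmically, so it should not replace a posterior analysis at moderate $n$.

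We have not treated queue-jumping noise, and we have no closed form for $\kappa_s$. It would also be interesting to know whether uniformly distributed VSPs obey the same laws for a suitable value of $q$.

## A Proof of Theorem 1

### A.1 Part I: The Mean

**Proposition 2 (Splitting Sums).** *For $a,b>1/2$,*
$$\sum_kp_{n,k}(x_k^a+x_l^a)=1-\frac{\psi(a)}{\sqrt n}+O(n^{-\min(a,1)}),\qquad \sum_kp_{n,k}x_k^ax_l^b=\frac{\beta(a,b)}{\sqrt n}+O(n^{-\min(a,b,1)}).$$

**Proof (Proposition 2).** Put $a'=\min(a,1)$. For $k\le n/2$, (1) gives
$$p_{n,k}(1-x_k^a-x_l^a)=n^{-1/2}\int_{k/n}^{(k+1)/n}h_a\,d\nu+O\big(k^{-5/2}(k/n)^{a'}\big).$$
The errors sum to $O(n^{-a'})$. The missing cell $[0,1/n]$ and the cell at $1/2$ also contribute $O(n^{-a'})$. The range $k>n/2$ is symmetric. The same comparison with integrand $x^a(1-x)^b$ gives the second sum. ∎

**Proposition 3 (Descending Chains).** *Let $\theta\in(\frac12,1]$. Let $(n_j)$ be a Markov chain, absorbed at 1, whose transition probabilities satisfy, up to uniform constant factors,*
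$$\Pi(m,k)\asymp(m/k)^{3/2-\theta}(m-k)^{-3/2},\qquad1\le k<m.$$
*Start it at $n>M$ and let $\tau$ be its entrance time to $[1,M]$. Then:*

- *(a) $E\sum_{j<\tau}n_j^{-1/2-\eta}\le C_\eta M^{-\eta}$ for every $\eta>0$;*
- *(b) $\Pr(n_\tau\le M')\le C(M'/M)^{\theta-1/2}$;*
- *(c) if $n>4M$, then $\Pr(n_\tau=k)\ge c/M$ for every $k\le M$.*

**Proof (Proposition 3).** (a) From $m\ge2$ the chain jumps into $[1,m/2]$ with probability at least $cm^{-1/2}$. It therefore spends at most $C(2^dM)^{1/2}$ steps on average in $(2^dM,2^{d+1}M]$. Sum over $d\ge0$.

(b) Given $n_{\tau-1}=m$, the law of $n_\tau$ is within constant factors of the law on $[1,M]$ proportional to $k^{\theta-3/2}(m-k)^{-3/2}$. The second factor increases with $k$, so this law stochastically dominates the one proportional to $k^{\theta-3/2}$. This gives (b), and also $\Pr(n_\tau>M/2)\ge c$.

(c) By the last bound at level $4M$, the chain visits $(2M,4M]$ with probability at least $c$. It must then descend by at least $M$ more to enter $[1,M]$. Its mean descent per step is at most $C\sqrt M$, so this takes at least $c\sqrt M$ steps on average. Each of these steps lands on a given $k\le M$ with conditional probability at least $cM^{-3/2}$. ∎

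**Proposition 4 (The Mean Recursion).** *Put $\eta=(\gamma-\frac12)/2$. Suppose $|g_n|\le Tn^\eta$, $a_1=g_1$, and*
$$a_n=2\sum_kp_{n,k}(1-q+qx_k^s)\,a_k+g_n\qquad(n\ge2).$$
*Then $|a_n|\le CTn^\gamma$ and $a_n/n^\gamma$ converges. The limit is positive if the $g_n$ are non-negative and not all zero.*

**Proof (Proposition 4).** Let $b_n=a_n/(n+1)^\gamma$. Write
$$2p_{n,k}(1-q+qx_k^s)x_k^\gamma=z_n\Pi(n,k),$$
with $\Pi$ a probability kernel. Proposition 3 applies with $\theta=\gamma$. Since $\Lambda(\gamma,s)=0$, Proposition 2 gives $z_n=1+O(n^{-\gamma})$. With $B_n=\max_{k\le n}|b_k|$, we obtain
$$b_n=\sum_k\Pi(n,k)b_k+O\big((B_n+T)n^{-1/2-\eta}\big).$$
Iterating up to time $\tau$ and using (a),
$$|b_n-Eb_{n_\tau}|\le C(B_n+T)M^{-\eta}.\tag{5}$$
Choose $M$ with $CM^{-\eta}\le\frac12$. Then $B_n\le2B_M+T\le CT$.

Now let $M$ be arbitrary and $n,n'>4M$. By (c), the two entrance laws share a component of mass $c$. By (5) and (b),
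$$b_n-b_{n'}\le(1-c)\Big(\sup_{k>M'}b_k-\inf_{k>M'}b_k\Big)+CT\big\{(M'/M)^{\gamma-1/2}+M^{-\eta}\big\}.$$
Let $M\to\infty$ and then $M'\to\infty$. The finite quantity $\limsup b_n-\liminf b_n$ is at most $1-c$ times itself, so it is zero.

Finally suppose $g\ge0$, and choose $M$ with $g_M>0$. Then $b\ge0$, $b_M>0$ and $b_n\ge E[b_{n_\tau}\prod_{j<\tau}z_{n_j}]$. For large $n$, (c) gives $\Pr(n_\tau=M)\ge c/M$. By (a), $E\sum_{j<\tau}|\log z_{n_j}|\le C$. Markov's inequality now bounds $b_n$ below by a positive constant. ∎

### A.2 Part II: The Limit Law

**Definition A.1 (Admissible Functionals).** Let $Y_n\in[0,n]$ be a function of the BDT and the shuffles of both lists, not depending on the actor labels. Let $Y',Y''$ be its values on the two root subtrees. Put $U=x_k^sY'+x_l^sY''$ if the root has type $S$, and $U=Y'+Y''$ otherwise. We call $Y$ *admissible* if $R=Y_n-U$ satisfies $E[|R|^r\mid k]\le C_r\min(k,l)^{r/2}$ for all $r\ge1$.

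**Proposition 5 (Moments).** *If $Y$ is admissible, then $\kappa=\lim EY_n/n^\gamma$ exists, and $EY_n^r/n^{r\gamma}\to\kappa^r\mu_r$ for every integer $r\ge1$.*

**Proof (Proposition 5).** By (1), $\sum_kp_{n,k}\sqrt{\min(k,l)}=O(\log n)$. So Proposition 4, with $g_n=ER$, gives the case $r=1$.

Let $r\ge2$ and assume the result for lower orders. Fix $0<\epsilon<\gamma-\frac12$. Outside an event whose probability is smaller than any power of $n$, we have $|R|\le n^\epsilon\sqrt{\min(k,l)}\le n^\gamma$. Also $E[U^j\mid k]\le Cn^{j\gamma}$ for $j<r$. Expanding $(U+R)^r$ gives
$$EY_n^r-EU^r=O(n^{(r-1)\gamma+\epsilon}\log n)=o(n^{r\gamma-1/2}).$$

Now expand $U^r$, using the conditional independence of $Y'$ and $Y''$, and divide by $(n+1)^{r\gamma}$. The $j$th mixed term, for $0<j<r$, is
$$\binom rj\sum_kp_{n,k}\big(1-q+qx_k^{js}x_l^{(r-j)s}\big)x_k^{j\gamma}x_l^{(r-j)\gamma}\,\frac{EY_k^j}{(k+1)^{j\gamma}}\,\frac{EY_l^{r-j}}{(l+1)^{(r-j)\gamma}}.$$
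Summands with bounded $\min(k,l)$ contribute $O(n^{-\gamma})$. By induction, Proposition 2 and (4), the mixed terms total $n^{-1/2}\{\Lambda(r\gamma,rs)\kappa^r\mu_r+o(1)\}$.

Let $\omega_{n,k}=2p_{n,k}(1-q+qx_k^{rs})x_k^{r\gamma}$. Then
$$\sum_k\omega_{n,k}=1-\{\Lambda(r\gamma,rs)+o(1)\}n^{-1/2},\qquad\Lambda(r\gamma,rs)>0.$$
So the errors $e_n=EY_n^r/(n+1)^{r\gamma}-\kappa^r\mu_r$ satisfy
$$e_n=\sum_k\omega_{n,k}e_k+o(n^{-1/2}).$$
As $\Lambda(r\gamma-\frac12,rs)>0$, we also have $\sum_k\omega_{n,k}x_k^{-1/2}\le1$ for large $n$. For any $\delta>0$, induction on $n$ now gives $|e_n|\le\delta+A_\delta(n+1)^{-1/2}$, with $A_\delta$ chosen to cover the initial values. Hence $e_n\to0$. ∎

**Proposition 6.** *The functionals $G_n=F_s/(n+1)^s$, $E[G_n\mid v]$ and $W_n=\sum_iw_i^s$ are admissible, each with $\kappa>0$.*

**Proof (Proposition 6).** For $W$ we have $R=0$ and $W_1=1$.

For $G$ we have $R=0$ at an $S$-root. The function $|x|^s$ is $s$-Lipschitz on $[-1,1]$. So at a $P$-root $u$ we have $|R|\le s\sum_i(|\xi_{u,i}|+|\xi'_{u,i}|)$, where primes refer to the second list. Lemma 1 and Minkowski's inequality give the moment bounds. The $\xi$'s are conditionally centred, so $ER\ge0$ by Jensen's inequality. Clearly $ER>0$ when $n=2$. Proposition 4 gives $\kappa>0$.

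Finally $E[G_n\mid v]=E[G_n\mid t]$ has the same mean as $G_n$, and its remainder is $E[R\mid t]$. ∎

**Proposition 7.** *The $\mu_r$ are the moments of a unique law. A variable $Z_s$ with this law is non-constant and almost surely positive.*

**Proof (Proposition 7).** The function $\beta$ decreases in each argument, and $\Lambda(r\gamma,rs)$ increases with $r$. So (4) gives $\mu_r\le r!\,A^{r-1}\mathcal C_{r-1}$ by induction, for some $A$. The method of moments therefore applies to $W_n$ and gives a unique limit law.

The identity $h_a^2=2h_a-h_{2a}+2x^a(1-x)^a$ and (4) give
$$\Lambda(2\gamma,2s)(\mu_2-1)=\int\{qh_{\gamma+s}^2+(1-q)h_\gamma^2\}\,d\nu>0.$$
So $Z_s$ is not constant.

Since $EZ_s=1$, there are $z,\alpha>0$ with $\Pr(W_m>zm^\gamma)\ge\alpha$ for all large $m$. Fix $0<\epsilon<\delta<1$. Expose $t$ from the root, stopping at subtrees with at most $\delta n$ actors.

The sizes along the path to a given actor form a chain with kernel $2(k/m)p_{m,k}$. Proposition 3(b), with $\theta=1$, shows that the expected fraction of actors in stopped subtrees of size at most $\epsilon n$ is $O(\sqrt{\epsilon/\delta})$. So, except with probability $C\sqrt{\epsilon/\delta}$, at least $1/(2\delta)$ stopped subtrees are larger than $\epsilon n$.

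These subtrees are conditionally independent draws from the prior. Their roots have weight at least $\epsilon$ by (2). Thus, for large $n$,
$$\Pr(W_n\le z\epsilon^{s+\gamma}n^\gamma)\le C\sqrt{\epsilon/\delta}+(1-\alpha)^{1/(2\delta)}.$$
Let $n\to\infty$, then $\epsilon\to0$, then $\delta\to0$. This gives $\Pr(Z_s=0)=0$. ∎

## B Proof of Theorem 2

Here $s=1$ and $\gamma=1-q/2$. Let $J_i$ be the closed interval with endpoints $f(i),f'(i)$. Distinct actors $i,j$ *interlace* if each of $J_i,J_j$ contains an endpoint of the other. Let $H$ be the number of interlacing pairs. The next bound is a variant of the classical link between inversions and crossings of a permutation (de Médicis and Viennot, 1994).

**Proposition 8.** *$F_1\le K+2H$, and actor $i$ interlaces with at most $2|\Delta_i|$ others.*

**Proof (Proposition 8).** In each list, exactly $|\Delta_i|$ other actors have their position in $J_i$. This gives the second claim. It also shows that $F_1$ counts the ordered pairs $(i,j)$ with $j\ne i$ and $f(j)\in J_i$. If such a pair does not interlace, then $J_j$ lies strictly inside $J_i$. The lists then order $i,j$ differently, and $(j,i)$ is not counted. ∎

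Give actor $i$ the interval $I_i=[\bar X_i-w_i/4,\ \bar X_i+w_i/4]$. Similar interval representations appear in work on the entropy of partial orders (Cardinal et al., 2013). Define
$$\rho=\Big\|\sum_i\frac{\mathbf 1_{I_i\times I_i}}{|I_i|}\Big\|_{L^2(\mathbb R^2)},\qquad\text{so that}\qquad\rho^2=\sum_{i,j}\frac{|I_i\cap I_j|^2}{|I_i||I_j|}.$$

**Proposition 9 (Overlaps).** *$E\rho^2=O(n^\alpha)$ for some $\alpha<2-q/2$.*

**Proof (Proposition 9).** We first check by induction that every $(n+1)I_i$ lies in $[\frac12,n+\frac12]$. This holds for $n=1$. A $P$-root leaves the intervals $I_i$ unchanged, which preserves the claim. An $S$-root maps its two families affinely so that the intervals $(n+1)I_i$ lie in $[\frac12,k+\frac12]$ and $[k+\frac12,n+\frac12]$ respectively.

Let $\rho',\rho''$ be the values on the root subtrees. Since $\rho$ is invariant under affine maps, $\rho^2=\rho'^2+\rho''^2$ at an $S$-root. At a $P$-root, the triangle inequality gives $\rho\le\rho'+\rho''$. Thus $r_n=E\rho^2$ satisfies
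$$r_n\le\sum_kp_{n,k}\{r_k+r_l+2(1-q)\sqrt{r_kr_l}\}.$$
By Proposition 2 and induction, $r_n\le A(n+1)^\alpha$ for some $A$, provided that $\alpha>1$ and
$$\psi(\alpha)-2(1-q)\beta(\alpha/2,\alpha/2)>0.$$
At $\alpha=2-q/2$ the left side equals
$$\frac{1-q}{2\sqrt\pi\,\Gamma(1-\frac q2)}\Big\{\Gamma(\tfrac12)\,\Gamma(\tfrac12-\tfrac q2)-\Gamma(\tfrac12-\tfrac q4)^2\Big\}.$$
This is positive because $\Gamma$ is strictly log-convex. It stays positive for slightly smaller $\alpha$. ∎

**Proposition 10.** *$EH=o(n^{2-q/2})$.*

**Proof (Proposition 10).** Fix an integer $M\ge2$. Call actor $i$ *regular* if $w_i/M\le\sigma_i\le2M^2w_i$.

*Pairs with an irregular actor.* By Lemma 1, $\sigma_i\le\sum_uw_u\sqrt{d_{u,i}}$, summed over the $P$-ancestors of $i$. By (2), those with $|u|\le M$ contribute at most $M^2w_i$. Let $V_i$ be the contribution of the others. An irregular actor then has $\sigma_i\le w_i/M+2V_i$.

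The mean of $\sum_iV_i$ satisfies the recursion of Proposition 4 with
$$0\le g_n\le C\mathbf 1_{\{n>M\}}\log n\le CM^{-\eta/2}n^\eta.$$
Also $E\sum_iw_i\le Cn^\gamma$ and $E[|\Delta_i|\mid t]\le\sqrt2(n+1)\sigma_i$. By Proposition 8, pairs with an irregular actor contribute at most $C(M^{-1}+M^{-\eta/2})n^{1+\gamma}$ to $EH$. Here $C$ does not depend on $M$.

*Regular pairs.* Condition on $t$. By Lemma 2 and (2), there is $T=C_M\log n$ such that, with probability at least $1-n^{-2}$, both scaled positions of every regular actor $i$ lie within $Tw_i$ of $\bar X_i$.

Suppose this holds, and that regular actors $i,j$ with $w_i\le w_j$ interlace. Then $|\bar X_i-\bar X_j|\le2Tw_j$, and one scaled position of $j$ lies within $Tw_i$ of $\bar X_i$. By Lemma 2 the latter event has probability at most $CMTw_i/w_j$. So the conditional mean number of regular interlacing pairs is at most $1+CMT\Sigma$, where
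$$\Sigma=\sum_{i,j}\frac{w_i}{w_j}\,\mathbf 1\{w_i\le w_j,\ |\bar X_i-\bar X_j|\le2Tw_j\}.$$

Put $i$ in class $(d,m)$ if $2^{-d-1}<w_i\le2^{-d}$ and $\lfloor2^{d+3}\bar X_i\rfloor=m$. Let $y_d$ be the vector of class sizes at level $d$. Each ordered pair within one class contributes at least $1/16$ to $\rho^2$. Hence $\sum_d\|y_d\|_2^2\le16\rho^2$.

Take levels $d\le d'$. In $\Sigma$, a class at level $d$ is paired with at most $CT2^{d'-d}$ classes at level $d'$. A class at level $d'$ is paired with at most $CT$ classes at level $d$. The ratio of weights is at most $2^{d-d'+1}$. Cauchy–Schwarz gives
$$\Sigma\le CT\sum_{d\le d'}2^{-(d'-d)/2}\|y_d\|_2\|y_{d'}\|_2\le CT\rho^2.$$
By Proposition 9, regular pairs contribute $O(n^\alpha\log^2n)=o(n^{1+\gamma})$ for fixed $M$. Let $n\to\infty$ and then $M\to\infty$. ∎

## C Proofs of Theorem 3 and Proposition 1

### C.1 Part I: Reduction to a Walk

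Let $u_0,\dots,u_L$ be the path from the root to actor 1. The sizes $n_j=|u_j|$ form a Markov chain with kernel $2(k/m)p_{m,k}$.

Mark step $j$ as $P$ if $u_j$ has type $P$. Otherwise mark it *above* or *below*, according as the other subtree precedes or follows actor 1. The marks are independent of each other and of the sizes, with probabilities $1-q$, $q/2$ and $q/2$. Let $\chi_j$ indicate that $u_j$ has type $S$, and put
$$\ell_j=\log\frac{n+1}{n_j+1},\qquad\delta_j=\ell_{j+1}-\ell_j,\qquad Q_j=\sum_{r<j}(\tfrac12-\chi_r)\delta_r.$$
Let $X^{(j)}$ be the scaled position of actor 1 in the list at $u_j$. The terms of (3) are orthogonal, so Lemma 1 gives
$$(n+1)\sigma_1^2\asymp\sum_{j:\chi_j=0}e^{2Q_j}(e^{\delta_j}-1)\,E[X^{(j+1)}(1-X^{(j+1)})\mid t].\tag{6}$$

Call step $j$ *long* if $n_{j+1}\le n_j/2$. A long step has $e^{\delta_j}\ge3/2$. There are at most $\log_2n$ long steps, and the last step is one of them. Cut the path after each long step to form *stretches*. The *length* of a stretch is the sum of its $\delta_j$.

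**Proposition 11.** *There is $\lambda>0$ such that each stretch satisfies $Ee^{\lambda\cdot\mathrm{length}}\le2$, conditionally on the earlier ones. Moreover $\sum_j\delta_j^2/\log n\to4\log2$ in probability.*

**Proof (Proposition 11).** Write $E_m$ and $\Pr_m$ for one step from size $m\ge2$. By (1),
$$\Pr\nolimits_m(\text{long})\ge cm^{-1/2},\qquad E_m[e^{\delta/3}-1]\le C\sum_{k\le m/2}k^{-3/2}(k/m)^{2/3}\le Cm^{-1/2}.\tag{7}$$
For $\lambda\le\frac13$, convexity gives $e^{\lambda\delta}-1\le3\lambda(e^{\delta/3}-1)$. Hence $E_m[e^{\lambda\delta}(1-\frac12\mathbf 1_{\rm long})]\le1$ for small $\lambda$. The product of these factors along a stretch is a supermartingale ending at $\frac12e^{\lambda\cdot\mathrm{length}}$. This proves the first claim.

The Riemann-sum comparison used for Proposition 2 gives
$$\sqrt m\,E_m\delta\to-2\!\int\! x\log x\,d\nu=\psi'(1)=\sqrt\pi,\qquad\sqrt m\,E_m\delta^2\to2\!\int\! x\log^2x\,d\nu=-\psi''(1)=4\sqrt\pi\log2.$$
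Since $\sum_j\delta_j=\log\frac{n+1}2$, (7) implies $E\sum_{j<L}n_j^{-1/2}\le C\log n$. The conditional means of $\delta_j^2-(4\log2)\delta_j$ are $o(n_j^{-1/2})$, and each size is visited at most once. So these means sum to $o(\log n)$ in $L^1$. By (7), the remaining martingale has variance $O(\log n)$. ∎

Group the long steps into consecutive triples $j<j'<j''$. Call a triple *good* if its marks are ($P$, above, below). Triples are good independently, with probability $(1-q)q^2/4$.

For a good triple, at least $n_{j''}/2$ actors precede actor 1 in the list at $u_{j+1}$, and at least that many follow. So (6) gives
$$(n+1)\sigma_1^2\ge c\exp\{2Q_j-2(\ell_{j''}-\ell_j)\}.\tag{8}$$

**Proposition 12.** *The ratio $|\Delta_1|/((n+1)\sigma_1)$ is bounded away from $0$ and $\infty$ in probability, and*
$$\log(1+|\Delta_1|)=\tfrac12\log n+\max_jQ_j+O_P\big((\log\log n)^2\big).$$

**Proof (Proposition 12).** By Proposition 11 and union bounds, two events hold with probability tending to one. Every stretch has length at most $C\log\log n$. Every run of $C\log\log n$ triples contains a good one.

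On these events, (6) gives $(n+1)\sigma_1^2\le(\log n)^Ce^{2\max Q}$. There are at least $c\log n/\log\log n$ triples, so the maximiser of $Q$ lies within $\ell$-distance $O((\log\log n)^2)$ of a good triple. As $|Q_j-Q_r|\le|\ell_j-\ell_r|/2$, (8) gives the matching lower bound. Thus $D=(n+1)\sigma_1$ satisfies
$$\log D=\tfrac12\log n+\max_jQ_j+O_P((\log\log n)^2).$$
In particular $D\to\infty$ in probability, since $Q_0=0$. Chebyshev's inequality gives $\Pr(|\Delta_1|>zD\mid t)\le2/z^2$. Lemma 2 gives $\Pr(|\Delta_1|\le D/z\mid t)\le C(1/z+1/D)$. ∎

### C.2 Part II: The Three Regimes

Write
$$Q_j=(\tfrac12-q)\ell_j+\sum_{r<j}(q-\chi_r)\delta_r.$$
Given the sizes, the last sum has independent centred terms, bounded by $\max\delta_r=O_P(\log\log n)$. By Proposition 11 its total variance is $\{4q(1-q)\log2+o_P(1)\}\log n$. The invariance principle for triangular arrays with uniformly small terms (Prokhorov, 1956) therefore applies. After scaling, and with time measured by variance, the partial sums converge to Brownian motion on $[0,1]$.

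*Case $q=1/2$.* There is no drift, and the maximum of Brownian motion on $[0,1]$ has law $|\mathcal N(0,1)|$. Proposition 12 gives claim 2.

*Case $q<1/2$.* Condition on the sizes and read the walk backwards from $L$. Its increments have mean $-(\frac12-q)\delta_j$ and range $\delta_j$. Take $\lambda=8(\frac12-q)/\max\delta_j$. By Hoeffding's lemma, $e^{\lambda(Q_j-Q_L)}$ is a supermartingale as $j$ decreases. The maximal inequality gives $\max Q-Q_L=O_P(\log\log n)$. Claim 1 follows from Proposition 12 and the normal limit for $Q_L$.

*Case $q>1/2$.* The first good triple has $\ell_{j''}=O_P(1)$. So by (8), $(n+1)\sigma_1^2$ is bounded away from zero in probability.

For the upper bound, fix $\epsilon>0$ with $2\epsilon<q-\frac12$. An increment $\zeta$ of $Q_j+2\epsilon\ell_j$ satisfies $|\zeta|\le\delta$ and $E_m\zeta\le-cm^{-1/2}$. By (7), for small $\lambda$,
$$E_me^{\lambda\zeta}\le1-c\lambda m^{-1/2}+C\lambda^2m^{-1/2}\le1.$$
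Hence $\max_j(Q_j+2\epsilon\ell_j)=O_P(1)$.

Put $y_j=e^{\delta_j/4}-1$ and $A=\sum_je^{-\epsilon\ell_j}y_j$. By (7), $E_my\le CE_m[1-e^{-\epsilon\delta}]$. So
$$EA\le C\,E\sum_j(e^{-\epsilon\ell_j}-e^{-\epsilon\ell_{j+1}})\le C.$$
Since $e^{\delta_j}-1\le15(y_j+y_j^4)$, (6) gives $(n+1)\sigma_1^2\le O_P(1)(A+A^4)=O_P(1)$. Proposition 12 gives claim 3. ∎

### C.3 Proof of Proposition 1

Fix $\epsilon>0$. For $\alpha\in(0,1)$, let $u$ be the last node on the path to actor 1 with $|u|\ge\alpha n$. Each long step of type $S$ multiplies the weight by at most $2/3$. By Proposition 11, any fixed number of stretches has total length $O_P(1)$. We can therefore choose $\alpha$ so that $\Pr(w_u>\epsilon)\le\epsilon$ for all large $n$.

In (3), the terms from $u$ and its descendants add up to $w_u$ times a centred scaled position, so their sum has modulus at most $w_u$. The values $d_{u',1}$ over strict ancestors $u'$ of $u$ sum to at most $1/(\alpha n)$. Lemma 1 gives
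$$\Pr(|X_1-\bar X_1|>w_u+\epsilon\mid t)\le2e^{-2\epsilon^2\alpha n}.$$

Suppose $\log N=o(n)$. By exchangeability, the expected number of actors $i$ whose scaled position leaves $[\bar X_i-2\epsilon,\bar X_i+2\epsilon]$ in some list is at most $(\epsilon+o(1))n$. If two of the remaining actors are seen in both orders, their means differ by at most $4\epsilon$. They are then at most $8\epsilon(n+1)$ places apart in the first list. The expected number of pairs seen in both orders is thus at most $(9\epsilon+o(1))n^2$, and $\epsilon$ was arbitrary.

Finally let $i,j$ be incomparable. With probability at least $2^{-n}$, the shuffle at their most recent common ancestor puts the whole subtree containing $i$ first. If $N\ge n2^n$, a union bound shows that some incomparable pair misses one of its two orders with probability at most $n^2e^{-n}$. ∎
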